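# A Short Proof that the Last Laplacian Eigenvectors Recover Heterophilous Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a heterophilous stochastic block model with $k$ communities and degrees at least a large multiple of $\ln n$, Ito et al. (2025) state that the last $k-1$ eigenvectors of the normalized Laplacian misclassify at most $\mathcal O(k^{3/2})$ nodes, while the first $k$ nontrivial eigenvectors fail to recover the communities. We give a short, self-contained proof with stronger conclusions: the last eigenvectors misclassify no node, and the first ones misclassify more than $n/50$. The proof consists of one count of walks and one rearrangement of the eigenvector equation. It uses no matrix concentration theorem, no Davis–Kahan theorem, and no leave-one-out construction.

## 1 INTRODUCTION

A Laplacian positional encoding (LPE) describes a node by its entries in the first few eigenvectors of the graph Laplacian. These eigenvectors vary slowly along edges, which suits graphs whose neighbors share labels. In a bipartite graph the label flips along every edge, and it is the last eigenvector that records it. Theorem 3.2 of Ito et al. (2025) extends this observation to stochastic block models (SBMs), and it is the basis for their use of the whole spectrum in positional encodings.

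The difficulty in this theorem is that the number of errors must not grow with $n$. Classical perturbation bounds control the rows of an eigenvector matrix only on average, so they bound only the *fraction* of errors. Existing arguments that control every row at logarithmic degree start from those bounds and add a second layer of analysis (Su et al., 2020; Deng et al., 2021). We replace both layers with one elementary estimate. Our contributions are as follows.

- **One Probabilistic Estimate.** A single count of walks controls the adjacency noise, the degree noise, and each row of any product of the two applied to the community indicators.
- **Exact Recovery.** In a norm built from these products, the eigenvector equation directly shows that the last eigenvectors are nearly constant on each community.
- **Failure of LPEs.** By orthogonality, the first eigenvectors of the observed Laplacian misclassify a constant fraction of the nodes.

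## 2 BACKGROUND

We first fix the model and then say what it means to recover its communities. Throughout, $\|\cdot\|$ is the operator or Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, $X_i$ is row $i$ of $X$, and $\|X\|_{2,\infty}=\max_i\|X_i\|$.

### 2.1 Heterophilous SBMs

The model $G(n,k,p,q)$ has $k\ge2$ communities of size $m=n/k$. Edges appear independently, with probability $p$ inside a community and $q>p$ between communities. Let $A$ be the adjacency matrix, $D$ the diagonal matrix of its row sums, and $L=I-D^{-1/2}AD^{-1/2}$. Let $Z\in\{0,1\}^{n\times k}$ be the membership matrix, so that $Z^\top Z=mI$. Then

$$\mathbb E[A]=\bar A-\tau I,\qquad \bar A=q\mathbf 1\mathbf 1^\top-(q-p)ZZ^\top,$$

where $\tau=0$ if self-loops are allowed and $\tau=p$ otherwise. We write

$$d=mp-\tau+(k-1)mq,\qquad \gamma=m(q-p),\qquad \ell=\lceil\ln n\rceil .$$

Thus $d$ is the expected degree of every node, and $0<\gamma\le d$.

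**Eigenvectors.** Take any orthonormal eigenbasis of $L$, ordered by increasing eigenvalue. Let the columns of $U$ be the last $k-1$ vectors, and let the columns of $Y$ be vectors $2,\dots,k+1$.

### 2.2 Recovery up to an Orthogonal Transformation

A matrix or vector is *block-constant* if it has the form $ZB$. The block-constant vectors orthogonal to $\mathbf 1$ form a space of dimension $k-1$, on which $\bar A$ acts as $-\gamma$. Let the columns of $U_\star$ be an orthonormal basis of this space. They are the last $k-1$ eigenvectors of the population Laplacian $I-\mathbb E[A]/d$.

Since $U_\star U_\star^\top=ZZ^\top/m-\mathbf 1\mathbf 1^\top/n$, the rows of $\sqrt m\,U_\star$ take one value per community. These $k$ values have length $\sqrt{1-1/k}$ and pairwise distance $\sqrt2$, so the balls of radius $1/2$ around them are disjoint. The following definition is in the spirit of Rohe et al. (2011).

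**Definition 2.1.** A matrix $X\in\mathbb R^{n\times(k-1)}$ *classifies node $i$ correctly* if $\sqrt m\,\|X_i-(U_\star)_i\|<1/2$. Otherwise it *misclassifies* $i$.

## 3 ANALYSIS OF THE FIRST AND LAST EIGENVECTORS

In this section we state the theorem and explain how it contains the original statement.

### 3.1 Community Recovery on Multiclass SBMs

Ito et al. assume $q\gg p$ and degrees at least $C\ln n$ for a sufficiently large $C$. Their conclusion is that, with high probability, $U$ recovers the communities up to an orthogonal transformation with $\mathcal O(k^{3/2})$ errors, and $Y$ does not. We prove the following.

**Theorem 3.1.** *Let $0<\varepsilon\le1/10$, and suppose that*

$$\gamma\ge 500\,\varepsilon^{-1}\sqrt{d\ell}.\tag{1}$$

*With probability at least $1-3/n$, all degrees are positive and both of the following hold.*

**(a)** *There is an orthogonal matrix $Q$ with*

$$\|UQ-U_\star\|\le\varepsilon\qquad\text{and}\qquad\sqrt m\,\|UQ-U_\star\|_{2,\infty}\le\varepsilon .$$

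*In particular, after this transformation the **last $k-1$ eigenvectors** misclassify no node.*

**(b)** *Every $B\in\mathbb R^{k\times(k-1)}$ satisfies*

$$\|YB-U_\star\|_F^2\ge(1-\varepsilon^2)\|U_\star\|_F^2 .$$

*If $\|B\|\le1$, then $YB$ misclassifies more than $n/50$ nodes. In particular, the **first $k$ nontrivial eigenvectors** fail under every orthogonal transformation and every choice of $k-1$ coordinates.*

The proof is in Appendix A. If $p\le q/2$, then $\gamma\ge nq/(2k)\ge d/(2k)$. Hence (1) holds with $\varepsilon=1/10$ whenever

$$d\ge C\ln n,\qquad C=2\cdot10^8k^2 .$$

This is the original hypothesis, and the error count $\mathcal O(k^{3/2})$ has become zero. We have not optimized the numerical constant. Some dependence of $C$ on $k$ is unavoidable, and the degree assumption may be placed on observed degrees instead (Appendix B).

### 3.2 Reading Off the Communities

**From nonzero entries.** The original statement reads the labels from the nonzero entries of the rows. To obtain that form, let $H=U_\star^\top Z/\sqrt m$. This matrix has orthonormal rows, and $\sqrt m\,U_\star H=Z-\frac1k\mathbf 1_n\mathbf 1_k^\top$. By (a), rounding each entry of $\sqrt m\,UQH+\frac1k\mathbf 1_n\mathbf 1_k^\top$ to the nearest integer gives exactly $Z$. The one nonzero entry in each row marks that node's community.

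**Without knowing $Q$.** By (a), the quantity $\sqrt m\,\|U_i-U_j\|$ is at most $2\varepsilon$ within a community and at least $\sqrt2-2\varepsilon$ across communities. Two nodes therefore share a community exactly when it is less than $1$.

## 4 RELATED WORK

Ito et al. (2025) combine the Laplacian concentration theorem of Oliveira (2009) with a Davis–Kahan theorem (Yu et al., 2015). This bounds $\min_Q\|UQ-U_\star\|_F$ by $\mathcal O(k^{3/2})$, which they take as the number of errors. That step needs a further argument, since a Frobenius distance $\delta$ only limits the number of misclassified nodes to $4m\delta^2$. Their argument for the negative statement examines one eigenbasis of the population Laplacian, not the eigenvectors of $L$. Our proof covers both points and uses none of their lemmas. We do not revisit their separate results on learnable encodings.

Exact recovery by spectral methods is not new. The closest result is by Su et al. (2020). They treat the $k$ eigenvectors of $D^{-1/2}AD^{-1/2}$ with eigenvalues largest in absolute value, which includes heterophilous models, at logarithmic degree. They establish concentration and subspace bounds and then refine an entrywise bound iteratively. Abbe et al. (2020) and Lei (2019) develop general leave-one-out theories, and Deng et al. (2021) adapt that technique to the normalized Laplacian of two homophilous blocks. These works cover more general models or reach sharp thresholds, which we do not attempt.

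The closest method expands eigenvectors in powers of the noise and bounds those powers by counting walks. It appears in Erdős et al. (2013, Lemma 7.10), Eldridge et al. (2018), and Cape et al. (2019), for adjacency-type matrices with degree at least $(\ln n)^{2+c}$. From this line of work we borrow the overall strategy, the use of lower moments for longer products, and the use of the operator norm for very long products. Chen et al. (2021) use a related expansion for non-symmetric noise. Our count reaches degree $C\ln n$, and it handles the degree normalization by allowing a walk to stay in place. Sorting steps by whether they reach a new node is classical (Füredi and Komlós, 1981), and taking a supremum over products to define a norm is the device of Rota and Strang (1960).

## 5 CONCLUSION

On heterophilous SBMs of sufficiently large logarithmic degree, the last Laplacian eigenvectors classify every node correctly, and the first ones are almost orthogonal to the communities. Both facts follow from a count of walks, Markov's inequality, and elementary linear algebra.

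# Supplementary Material

## A PROOFS FOR THE FIRST AND LAST EIGENVECTORS

### A.1 Definitions and Lemmas on Products of Noise Matrices

Let $E=A-\mathbb E[A]$ and $\Delta=D-dI$. A *word* $w$ of length $|w|$ is a product of $|w|$ factors, each equal to $E$ or $\Delta$. The empty word is $I$.

**Lemma A.1 (Counting walks).** *Let $w_1,\dots,w_r$ be words of total length $2s$, where $s$ is an integer with $s+1\le d$. For every node $i$,*

$$\sum_{j_1,\dots,j_r}\Big|\mathbb E\big[w_1[i,j_1]\cdots w_r[i,j_r]\big]\Big|\le\big(4(s+1)d\big)^s .$$

*Proof.* For a coordinate vector $e_a$,

$$e_a^\top E=\sum_bE_{ab}\,e_b^\top,\qquad e_a^\top\Delta=\sum_bE_{ab}\,e_a^\top .$$

So each letter tells a walker at $a$ to choose a node $b$ and collect the factor $E_{ab}$. The walker then moves to $b$ if the letter is $E$, and stays at $a$ if it is $\Delta$. Read the words in turn, restarting at $i$ for each word. The sum in the lemma is at most

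$$\sum_{b_1,\dots,b_{2s}}\Big|\mathbb E\prod_{t=1}^{2s}E_{a_tb_t}\Big|,$$

where the position $a_t\in\{i,b_1,\dots,b_{t-1}\}$ is determined by the earlier choices.

Call step $t$ *new* if $b_t\notin\{i,b_1,\dots,b_{t-1}\}$. Different new steps use different pairs $\{a_t,b_t\}$. Entries of $E$ on different pairs are independent and centered, so a term vanishes unless each of its pairs occurs at least twice. A nonzero term thus has at most $s$ new steps. For $c\ge2$ we have $|\mathbb E[E_{ab}^c]|\le\mathbb E[E_{ab}^2]\le\mathbb E[A_{ab}]\le1$, so such a term is at most

$$\prod_{t\text{ new}}\mathbb E[A_{a_tb_t}].$$

Fix the set of new steps, of size $v\le s$. There are at most $4^s$ such sets. Sum the last bound over $b_{2s},\dots,b_1$, in that order. A new step contributes at most $d$, the row sum of $\mathbb E[A]$. Any other step has at most $s+1$ choices. The total for this set is at most $d^v(s+1)^{2s-v}\le(d(s+1))^s$. ∎

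From now on, set $\rho=16\sqrt{d\ell}$.

**Lemma A.2.** *If $d\ge2\ell$, then with probability at least $1-3/n$,*

$$\|E\|,\|\Delta\|\le\rho/2\qquad\text{and}\qquad\|wZ\|_{2,\infty}\le\rho^{|w|}\ \text{ for every word }w.\tag{2}$$

*Proof.* For $s<2\ell$, Lemma A.1 applies, and its bound is at most $(8\ell d)^s=(\rho^2/32)^s$.

Let $X$ be $E$ or $\Delta$. Applying the lemma to the word $X^{2\ell}$ gives

$$\mathbb E\|X\|^{2\ell}\le\mathbb E\operatorname{tr}X^{2\ell}\le n(\rho^2/32)^\ell .$$

By Markov's inequality, $\|X\|>\rho/2$ has probability at most $n8^{-\ell}$.

Next let $1\le|w|\le\ell$. Put $r=\lceil\ell/|w|\rceil$ and $s=r|w|$, so that $\ell\le s<2\ell$. The quantity $\|(wZ)_i\|^2$ is the sum of $w[i,j]\,w[i,j']$ over ordered pairs $j,j'$ in a common community. Applying the lemma to $2r$ copies of $w$ therefore gives

$$\mathbb E\|(wZ)_i\|^{2r}\le(\rho^2/32)^s .$$

So $\|(wZ)_i\|>\rho^{|w|}$ has probability at most $32^{-s}\le32^{-\ell}$.

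There are $n$ rows and fewer than $2^{\ell+1}$ such words. As $8>e^2$, the total failure probability is at most

$$2n8^{-\ell}+2n16^{-\ell}\le3n8^{-\ell}\le3/n .$$

Outside these events, a word with $|w|>\ell$ satisfies $\|wZ\|_{2,\infty}\le(\rho/2)^{|w|}\sqrt m\le\rho^{|w|}$, because $2^\ell\ge\sqrt n$. For the empty word, $\|Z\|_{2,\infty}=1$. ∎

### A.2 Proof of Theorem 3.1

Condition (1) and $\gamma\le d$ imply $d\ge2\ell$, so we may assume (2). Everything that follows is deterministic.

Put $\eta=\rho/\gamma$, so that $\eta\le\varepsilon/30\le1/300$. Since $\|\Delta\|\le\eta d$, all degrees are positive, and the diagonal matrix $T=(D/d)^{1/2}$ satisfies $\|T-I\|\le\eta$.

For matrices with $n$ rows, define the norms

$$\|X\|_\circ=\max\big\{\|X\|,\ \sqrt m\,\|X\|_{2,\infty}\big\},\qquad\|X\|_*=\sup_w\rho^{-|w|}\|wX\|_\circ .$$

The supremum is finite because $\|w\|\le\rho^{|w|}$. Clearly $\|X\|\le\|X\|_\circ\le\|X\|_*$ and $\|XB\|_*\le\|X\|_*\|B\|$. Since $wE$ and $w\Delta$ are words of length $|w|+1$,

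$$\|EX\|_*\le\rho\|X\|_*,\qquad\|\Delta X\|_*\le\rho\|X\|_* .\tag{3}$$

Finally, (2) gives $\|Z\|_*\le\sqrt m$, so $\|ZB\|_*\le\sqrt m\,\|B\|=\|ZB\|$. Therefore

$$\|X\|_*=\|X\|_\circ=\|X\|\qquad\text{for block-constant }X.\tag{4}$$

**The last eigenvalues.** Write $D^{-1/2}AD^{-1/2}U=UM$. The diagonal matrix $M$ holds the $k-1$ smallest eigenvalues of $D^{-1/2}AD^{-1/2}$. That matrix is similar to the stochastic matrix $D^{-1}A$, so $\|M\|\le1$.

Every unit vector $x$ in the range of $U_\star$ satisfies

$$x^\top Ax\le-\gamma-\tau+\rho<0,\qquad 0<x^\top Dx\le d+\rho .$$

Apply the min–max principle to the $(k-1)$-dimensional range of $D^{1/2}U_\star$. Each diagonal entry $\mu$ of $M$ then satisfies $(d+\rho)\mu\le-\gamma-\tau+\rho$. Hence $\mu<0$ and $d\mu+\tau\le-\gamma+2\rho\le-\gamma/2$. So $\Lambda=dM+\tau I$ is invertible, with $\|\Lambda^{-1}\|\le2/\gamma$.

**The last eigenvectors are nearly block-constant.** Let $V=T^{-1}U$, so that $AV=DVM$. Substituting $A=\bar A-\tau I+E$ and $D=dI+\Delta$ gives

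$$V-G=(EV-\Delta VM)\Lambda^{-1},\qquad\text{where }G=\bar AV\Lambda^{-1}.$$

By (3), $\|V-G\|_*\le4\eta\|V\|_*$. The matrix $G$ is block-constant because $\bar A$ is, so (4) yields

$$\|V\|_*\le\|G\|+\|V-G\|_*\le\|V\|+2\|V-G\|_*\le\frac1{1-\eta}+8\eta\|V\|_* .$$

Thus $\|V\|_*\le6/5$. Since $T-I$ is diagonal,

$$\|U-G\|_\circ\le\|(T-I)V\|_\circ+\|V-G\|_\circ\le5\eta\|V\|_*\le6\eta .\tag{5}$$

**Proof of (a).** It remains to center $G$ and make its columns orthonormal. Let $P=\mathbf 1\mathbf 1^\top/n$. The vector $T\mathbf 1$ is an eigenvector of $D^{-1/2}AD^{-1/2}$ with eigenvalue $1$, so it is orthogonal to the columns of $U$. Hence $\|PU\|=\|P(I-T)U\|\le\eta$. By (4) and (5), $\|PG\|_\circ=\|PG\|\le7\eta$.

The columns of $G-PG$ are block-constant and orthogonal to $\mathbf 1$. So $G-PG=U_\star R$ for a square matrix $R$, and

$$\|U-U_\star R\|_\circ\le13\eta .$$

Both $U$ and $U_\star$ have orthonormal columns, so every singular value of $R$ is within $13\eta$ of $1$. Replacing these singular values by $1$ gives an orthogonal matrix $O$ with $\|R-O\|\le13\eta$. By (4),

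$$\|U-U_\star O\|_\circ\le26\eta\le\varepsilon .$$

Taking $Q=O^\top$ proves (a).

**Proof of (b).** Condition (1) and $\gamma\le d$ give $m\ge\gamma\ge2$. So $n\ge2k$, the matrices $Y$ and $U$ share no column, and $Y^\top U=0$. By (a),

$$\|Y^\top U_\star\|=\|Y^\top(U_\star-UQ)\|\le\varepsilon .$$

Projecting onto the range of $Y$ gives, for every $B$,

$$\|YB-U_\star\|_F^2\ge\|U_\star\|_F^2-\|Y^\top U_\star\|_F^2\ge(1-\varepsilon^2)(k-1).$$

This is the first assertion.

Now let $\|B\|\le1$, and suppose that $X=YB$ misclassifies $\beta n$ nodes. Each row of $U_\star$ has length $h=\sqrt{(k-1)/n}\ge1/\sqrt{2m}$. Since $k-1=nh^2$,

$$\|X\|_F^2\le nh^2,\qquad\sum_i\langle X_i,(U_\star)_i\rangle=\operatorname{tr}(B^\top Y^\top U_\star)\le\varepsilon nh^2 .$$

Each correctly classified node contributes at least $h^2-h/(2\sqrt m)\ge h^2/4$ to this sum. By Cauchy–Schwarz, the misclassified nodes together contribute at least $-\|X\|_F\,h\sqrt{\beta n}\ge-\sqrt\beta\,nh^2$. Therefore

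$$\frac{1-\beta}4-\sqrt\beta\le\varepsilon\le\frac1{10}.$$

The left side exceeds $0.103$ when $\beta\le1/50$. Hence $\beta>1/50$. ∎

## B ADDITIONAL DISCUSSION OF THE STATEMENT

These remarks explain our reading of the original theorem. The proof above does not use them.

### B.1 Dependence of $C$ on $k$

No constant $C$ works uniformly in $k$, for any method. Take $n=k^4$, $p=0$, and $q=c\ln(n)/n$ for any fixed $c$, and place the communities uniformly at random.

Given the communities, the probability of any graph is at most $(1-q)^{-nm}=e^{o(n)}$ times its probability in the model where every pair has edge probability $q$. In that model the graph is independent of the communities. A guess is then right on at least half of the nodes, up to relabeling, with probability at most $k!\,2^n(2/k)^{n/2}=e^{-\omega(n)}$. So in the SBM every procedure makes at least $n/2$ errors with high probability, whereas $k^{3/2}=o(n)$. Revealing a transformation $Q$ to entrywise precision $1/n$ costs only another factor $e^{\mathcal O(k^2\ln n)}=e^{o(n)}$.

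### B.2 Observed and Expected Degrees

The sum of the degrees has mean $nd$ and variance at most $2nd$. If $d<C\ln n$, then by Chebyshev's inequality the observed minimum degree is at least $2C\ln n$ with probability at most $2/(Cn\ln n)$. After doubling $C$, the probability that the observed-degree hypothesis holds while the conclusion fails is therefore $\mathcal O(1/n)$.

### B.3 Why Recovery Is Measured by Distance

Like the metric used by Ito et al., Definition 2.1 takes the sizes of the entries into account. If only signs were compared, the negative statement would be false under the stated hypotheses.

For $k=2$, $p=0$, and $q=1$, any unit vector that sums to zero on each community is a valid first nontrivial eigenvector. One such vector is proportional to $(1,\dots,1,1-m)$ on one community and to its negative on the other. Its signs are correct at all but two nodes, although it is orthogonal to $U_\star$.
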